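\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\RB{\mathbb{R}}
\def\FC{\mathcal{F}}
\def\MC{\mathcal{M}}
\def\eps{\varepsilon}

\begin{document}

\title{Uniqueness for predictive mean-field equations with monotone negative feedback and applications to Wright's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scalar \emph{predictive mean-field} equation $dY(t)=f(A(t))dt+d\MC(t)$ on $[0,\infty)$. Here $A(t)=E[Y(t+\delta)\mid\FC_t]$, the martingale $\MC$ is unknown, and $f$ is locally Lipschitz with $yf(y)>0$ for $y\neq0$. We assume that $\delta f'\leq\frac{\pi}{2}(1+bf)^2$ for some constant $b$ and, if $b=0$, that $\delta|f(y)|<\frac\pi2|y|$ for $y\neq0$. We prove that $Y=0$ is the only bounded deterministic solution. If $f$ is nondecreasing, it is the only bounded solution in any filtration. The constant $\pi/2$ is optimal.\\
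For $f$ bounded above or below, we give two applications:\\
(i) For nondecreasing $f$ as above, the finite horizon price forgets its bounded terminal value, uniformly over all filtrations.\\
(ii) The \emph{generalized Wright conjecture} holds: all solutions of $x'(t)=-f(x(t-\delta))$ tend to zero if $f$ is a monotone or unimodal $C^3$ function with the above sign, negative Schwarzian derivative and $0<\delta f'(0)\leq\pi/2$. This includes a short proof of Wright's conjecture itself.
\end{abstract}

\section{Introduction}\label{sec1}
This paper asks when a price that reacts to its own forecast is determined by that reaction alone. \O ksendal and Sulem \cite{OS} modeled such prices by \emph{predictive mean-field equations}. These are backward stochastic differential equations (BSDEs) whose driver contains $A(t)=E[Y(t+\delta)\mid\FC_t]$. Their model needs a terminal time and a prescribed ``cemetery'' value after it. If we remove both, the equation may have cycles, or random fluctuations sustained only by beliefs. The latter are known in economics as sunspot equilibria; see \cite{AG} for discrete time.

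We treat a drift $f(A(t))$, where $f(y)$ has the sign of $y$. Thus a high forecast raises the required return and depresses the present price. The driver $-f$ is not increasing, so the comparison theorem of Peng and Yang \cite{PY} does not apply. Nor is there a discount term to provide a contraction.

The question is difficult already for deterministic solutions. After time reversal they satisfy
\begin{equation}\label{dde}
x'(t)=-f(x(t-\delta)).
\end{equation}
For $f(y)=k(e^y-1)$, $k>0$, Wright \cite{Wr} proved in 1955 that all solutions tend to $0$ if $k\delta\leq3/2$. Wright's conjecture is that this holds up to $\pi/2$. It was established by computer-assisted proofs, in \cite{BCKN} up to $1.5706$ and in \cite{BJ} for the remaining values. Liz, Pinto, Robledo, Trofimchuk and Tkachenko \cite{LPRTT} extended the $3/2$ theorem to functions with negative Schwarzian derivative. The statement that $\pi/2$ is the threshold for this whole class is the \emph{generalized Wright conjecture}. The best constant we know of is $37/24$, for monotone $f$ \cite{DHKT}. These results do not cover random solutions, because $E[Y(t)]$ does not satisfy a closed equation.

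Our main result, Theorem \ref{main}, reaches $\pi/2$ under the slope condition (H2) below. It covers bounded deterministic solutions and, when $f$ is nondecreasing, all bounded random solutions. For $f$ bounded above or below, we apply it to\\
(i) the influence of the cemetery value in the model of \cite{OS} (Section \ref{sec5.1}), and\\
(ii) the generalized Wright conjecture and, for increasing $f$, its stochastic version (Section \ref{sec5.2}).\\
As far as we know these results are new, except for special cases such as Wright's deterministic equation.

We use several earlier ideas. Successive bounding functions go back to \cite{Wr}, and comparison of trajectories in a phase plane to Kaplan and Yorke \cite{KY} and Walther \cite{Wa}. Comparison of $f$ with a M\"obius function comes from \cite{LPRTT}. The role of convex sets as constraints for BSDEs is known from \cite{BQR}. We add comparison lemmas that survive conditional expectation, and an explicit family of periodic barriers which shrinks to $0$ at the critical value $\pi/2$. The only numerical work is the evaluation of elementary functions at a few points.

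\section{Formulation of the problem}\label{sec2}
Fix $\delta>0$ and a probability space with an arbitrary filtration $\{\FC_t\}_{t\geq0}$ which is complete and right-continuous. Consider
\begin{equation}\label{eq}
\begin{cases}
dY(t)=f(A(t))dt+d\MC(t)\;;\;t\geq0,\\
A(t)=E[Y(t+\delta)\mid\FC_t].
\end{cases}
\end{equation}
A \emph{bounded solution} is an adapted c\`adl\`ag process $Y$, bounded by a constant, for which the process $\MC$ defined by \eqref{eq} is a martingale. We take the c\`adl\`ag version of $A$. In the filtration of a Brownian motion and a Poisson random measure we have $d\MC=Z\,dB+\int K\,\tilde N(dt,d\zeta)$, and \eqref{eq} is the equation of \cite[Section 4]{OS} with driver $-f$.

We assume the following:
\begin{itemize}
\item[(H1)] $f:\RB\to\RB$ is locally Lipschitz and $yf(y)>0$ for $y\neq0$.
\item[(H2)] There exists $b\in\RB$ such that
\[
\delta f'(y)\leq\frac{\pi}{2}\,(1+bf(y))^2\quad\text{for a.e. }y.
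\]
If $b=0$, we also require $\delta|f(y)|<\frac\pi2|y|$ for $y\neq0$.
\end{itemize}
For example, $f(y)=k(e^y-1)$ satisfies both, with $b=1/(2k)$, when $0<k\delta\leq\pi/2$.

\paragraph{Problem} Is $Y=0$ the only bounded solution of \eqref{eq}?

\medskip
Put $a:=\pi/2$. By rescaling time we may take $\delta=1$. If $b\neq0$, we may also take $b=1/a$, by multiplying $Y$ by a nonzero constant. Define
\begin{equation}\label{F}
F(y)=\frac{ay}{1-y}\;\;(y<1)\quad\text{if }b\neq0,\qquad F(y)=ay\quad\text{if }b=0.
\end{equation}
Then
\begin{equation}\label{chi}
f=F\circ\chi,\quad\text{with $\chi$ locally Lipschitz},\quad\chi'\leq1\text{ a.e.},\quad0<\chi(y)/y\leq1\;\;(y\neq0).
\end{equation}
This is clear for $b=0$. For $b\neq0$, put $\chi=f/(a+f)$ on the component of $\{f>-a\}$ that contains $0$. There (H2) says that $\chi'\leq1$. Hence $\chi(y)\geq y$ for $y<0$, which prevents $f$ from reaching $-a$.

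We write
\[
v(t):=-f(A(t)),
\]
so that $Y+\int_0^\cdot v\,ds$ is a martingale. Thus $v$ is the velocity of $Y$ in reversed time. Inequalities between processes are meant for all $t$, almost surely.

Section \ref{sec3} develops the comparison method, Section \ref{sec4} solves the Problem, and Section \ref{sec5} contains the applications.

\section{Comparison methods}\label{sec3}
\subsection{Speed limits}\label{sec3.1}
Let $Y$ be a bounded solution, with $\delta=1$. In this subsection we use only (H1) and a factorization \eqref{chi} with $F$ continuous and increasing, $F(0)=0$. These properties are preserved when $Y$ and $f$ are replaced by $-Y$ and $-f(-\,\cdot)$. So each lemma also has a \emph{reflected} version.

\begin{lemma}(Maximum principle)\label{max}
Let $S$ be bounded, adapted and c\`adl\`ag, and let $\beta$ be bounded and progressive. Suppose $S-\int_0^\cdot\beta\,ds$ is a submartingale and $\beta\geq\eps$ on $\{S>C\}$, for constants $\eps>0$ and $C$. Then $S\leq C$.
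\end{lemma}
\dproof Let $\tau=\inf\{s\geq t:S(s)\leq C\}$. For $n\geq t$,
\[
S(t)+\eps E[\tau\wedge n-t\mid\FC_t]\leq E[S(\tau\wedge n)\mid\FC_t].
\]
Hence $\tau<\infty$ a.s. Since $S(\tau)\leq C$, the result follows by letting $n\to\infty$.
\fproof

A \emph{profile} is a continuous concave function $U:[x_0,x_1]\to[0,\infty)$ with $1/U$ integrable. We regard $\int_y^x1/U$ as the travel time from $y$ to $x$, and put
\[
\ell_U^-(x)=\min\Big\{y\in[x_0,x]:\int_y^x\frac1U\leq1\Big\},\qquad
\ell_U^+(x)=\max\Big\{y\in[x,x_1]:\int_x^y\frac1U\leq1\Big\}.
\]
Both functions are continuous and nondecreasing, and reflection exchanges them.

\begin{lemma}(Bound on the forecast)\label{fore}
Let $U$ be a profile, with $x_0\leq Y\leq x_1$ and $v\leq U(Y)$. Then $A\geq\ell_U^-(Y)$. If moreover $\ell_U^-(x)>0$ for some $x$, then $Y\leq x$.
\end{lemma}
\dproof Fix $t$. Using a regular conditional law of the path $(Y,A)$, put $\Phi(s)=E[Y(t+s)\mid\FC_t]$. This function is Lipschitz, with $\Phi(0)=Y(t)$ and $\Phi(1)=A(t)$. By Jensen's inequality,
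\[
\Phi'(s)=-E[v(t+s)\mid\FC_t]\geq-U(\Phi(s))\quad\text{for a.e. }s.
\]
Hence $\int_{\Phi(1)}^{\Phi(0)}(U+\eps)^{-1}\leq1$ for all $\eps>0$, which is the first claim. If $\ell_U^-(x)>0$, then $f(A)$ is bounded below by a positive constant on $\{Y>x\}$, and Lemma \ref{max} applies to $Y$.
\fproof

The next lemma passes from the increasing part of a profile to the whole profile.

\begin{lemma}(Sliding)\label{slide}
Let $U$ be a profile with $x_0<0<x_1$ and $U(x_1)=0$, and let $\bar x$ be its largest maximum point. Let $G$ be continuous and nonincreasing, with $v\leq G(A)$. Suppose that
\begin{equation}\label{B}
\ell_U^-(x_1)\geq0\quad\text{and}\quad G(\ell_U^-(x))<U(x)\;;\;\bar x\leq x<x_1.
\end{equation}
If $Y\geq x_0$ and $v\leq U(Y\wedge\bar x)$, then $Y\leq x_1$ and $v\leq U(Y)$.
\end{lemma}
\dproof For $r\geq0$, let $U_r$ be the profile on $[x_0,x_1+r]$ obtained by inserting a horizontal segment of length $r$ into the graph of $U$ at $\bar x$. The bounds $Y\leq x_1+r$, $v\leq U_r(Y)$ hold for large $r$. Take the least such $r$, and suppose $r>0$.

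For $x\geq\bar x$ and $y\leq x$ we have $\int_y^{x+r}1/U_r>\int_y^x1/U$. Therefore
\[
\ell_{U_r}^-(x+r)\geq\ell_U^-(x)\quad\text{and}\quad\ell_{U_r}^-(x_1+r)>0.
\]
By Lemma \ref{fore}, we get $v\leq G(\ell_{U_r}^-(Y))$, and $Y\leq x_2$ for some $x_2\in(\bar x+r,x_1+r)$. By \eqref{B}, $G\circ\ell_{U_r}^-<U_r$ on $[\bar x+r,x_2]$, and hence on $I=[\bar x+r-\eps,x_2]$ for some $\eps\in(0,r)$. If $r'<r$ is close enough to $r$, then $x_2\leq x_1+r'$, $G\circ\ell_{U_r}^-\leq U_{r'}$ on $I$, and $U_{r'}=U_r$ to the left of $I$. This contradicts the choice of $r$.
\fproof

We next turn a bound on $v$ into a bound on $-v$. This is the only place in Sections \ref{sec3} and \ref{sec4} where monotonicity of $f$ is needed.

\begin{lemma}(Turning)\label{turn}
Suppose $f$ is nondecreasing or $Y$ is deterministic. Let $M>0$, and let $W$ be continuous, concave and nonincreasing on $(-\infty,M]$ and positive on $(-\infty,M)$. If $Y\leq M$ and $v\leq W(Y)$, then
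\begin{equation}\label{A}
Y+\int_0^{\chi(A)}\frac FW\leq M\quad\text{on }\{A>0\}.
\end{equation}
\end{lemma}
\dproof Let $\hat v$ be the optional projection of $v(\cdot+1)$. Then $A+\int_0^\cdot\hat v\,ds$ is a martingale, and $\hat v\leq W(A)$ by Jensen's inequality. For $\eps>0$ put
\[
\Lambda(y)=\int_0^{y^+}\frac{f}{W+\eps}\;;\;y\leq M.
\]
This is a nondecreasing $C^1$ function. If $f$ is nondecreasing, then $\Lambda$ is convex, so $\Lambda(A)+\int_0^\cdot\Lambda'(A)\hat v\,ds$ is a submartingale by the It\^o--Meyer formula. If $Y$ is deterministic, the same expression is constant by the chain rule.

Thus in both cases $S-\int_0^\cdot\beta\,ds$ is a submartingale, where
\[
S=Y+\Lambda(A),\qquad\beta=f(A)-\Lambda'(A)W(A).
\]
On $\{S>M+\eps\}$ we have $\Lambda(A)>\eps$. There $A$, and hence $\beta=\eps f(A)/(W(A)+\eps)$, is bounded below by a positive constant. Lemma \ref{max} gives $S\leq M+\eps$.

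Finally, \eqref{chi} and the monotonicity of $W$ give, for a.e. $y\in(0,M)$,
\[
\frac{d}{dy}\int_0^{\chi(y)}\frac{F}{W+\eps}=\frac{f(y)\chi'(y)}{W(\chi(y))+\eps}\leq\Lambda'(y).
\]
Integrating and letting $\eps\to0$ we obtain \eqref{A}.
\fproof

\begin{lemma}(A rough bound)\label{rough}
Let $H$ be continuous, concave and strictly increasing on $[0,\infty)$, with $H(0)=0$. Suppose $v\leq H(A^-)$ and $v\leq u$, where $0<u\leq\sup H$. Then
\[
Y\leq\int_0^1\min\{u,H(us)\}ds.
\]
\end{lemma}
\dproof For $\eps>0$ define $q$ on $(-\infty,1]$ by
\[
q(0)=0,\qquad q'(t)=\min\{u,(1+\eps)H(u(1-t))\},
\]
and define $U$ by $q'=U(q)$. Since $U'(q)=(\log q')'$ is nonincreasing, $U$ is concave. It equals $u$ far to the left. Restrict it to $[x_0,q(1)]$ with $x_0$ sufficiently negative. Then $\ell_U^-(q(t))\geq q(t-1)\geq-u(1-t)$, so \eqref{B} holds with $G(y)=H(y^-)$. Lemma \ref{slide} gives $Y\leq q(1)$, and we let $\eps\to0$.
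\fproof

\subsection{An explicit family of barriers}\label{sec3.2}
In this subsection $F(y)=ay/(1-y)$.

\begin{proposition}(Barriers)\label{bar}
For $0<c\leq1/4$ there exist numbers $m>0$, $M\in(0,1)$ and strictly concave profiles $U,D$ on $[-m,M]$ which vanish at both endpoints. They depend continuously on $c$, and $m,M\to0$ as $c\to0$. Let $x_U,x_D$ be their maximum points, and put
\[
U^*(x)=U(x\vee x_U),\qquad D^*(x)=D(x\wedge x_D),\qquad\vartheta=(1-0.86c^2)^{-1}.
\]
Then the following hold:
\begin{itemize}
\item[(a)] $x_U<0$, $\vartheta|F(-m)|<\max U$ and $\vartheta F(M)<\max D$.
\item[(b)] $\ell_U^-(M)=\ell_D^+(-m)=0$, and
\[
\vartheta|F(\ell_U^-(x))|<U(x)\;\;(x_U\leq x<M),\qquad
\vartheta F(\ell_D^+(x))<D(x)\;\;(-m<x\leq x_D).
\]
\item[(c)] Let $\xi_U(s)$ be the smallest root of $U=s$, and $\xi_D(s)$ the largest root of $D=s$. Then
\begin{align*}
\xi_D(F(y))&\geq M-\int_0^y\frac FU\;;\;0\leq y\leq M,\\
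\xi_U(|F(y)|)&\leq-m+\int_y^0\frac{|F|}D\;;\;-m\leq y\leq0.
\end{align*}
\item[(d)] $\displaystyle\int_{-m}^0|F|\Big(\frac1D-\frac1{D^*}\Big)\leq0.85c^2m$.
\item[(e)] If $c=1/4$, then $\displaystyle\int_{\{U\geq0.691\}}\frac1U\geq1$.
\end{itemize}
\end{proposition}

\dproof The profiles will be the speeds of a periodic function $p$ on its rising and falling branches.

\medskip
\noindent\emph{Step 1. Construction.} Put
\begin{gather*}
j=\sqrt{1+c^2},\quad h=1-c^2,\quad\omega=\arccos(c^2),\quad R=(2j-1)\sqrt h,\\
\lambda=(2j-1)(j+1),\quad\rho=c\Big(1+2j-\frac1{j+1}\Big),\quad\alpha=\rho-\lambda c.
\end{gather*}
Then $\sin\omega=j\sqrt h$, and expanding in powers of $j$ gives
\begin{equation}\label{key}
1+c\alpha=(2j-1)jh=R\sin\omega.
\end{equation}
Since $1\leq j\leq1.031$, we have $\rho\geq2.5c$ and $0.4c\leq\alpha\leq0.5c$. Define
\[
N(\sigma)=\rho(\cos\sigma-c),\qquad Q(\sigma)=1+\alpha\cos\sigma-Rc\sin\sigma,\qquad P=Q-N,
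\]
and $\gamma=\sqrt{\alpha^2+R^2c^2}$. From \eqref{key} and $\cos\omega=c^2$ we get
\begin{align}
(N'Q-NQ')(\sigma)&=-RN(\sigma-\omega),\label{I1}\\
Q(\sigma+\omega)&=1-c\cos\sigma-\frac{Rc}{\lambda}\sin\sigma.\label{I2}
\end{align}
By \eqref{I2}, $\gamma^2=c^2(1+h/(j+1)^2)$. Hence
\[
1-\gamma^2=\frac{2h}{j+1},\qquad\gamma^2\leq1.25c^2,\qquad\gamma\leq0.28.
\]
Also $1+\rho c=R\sin\omega+\lambda c^2=\lambda(1+\gamma^2)/2$, so that
\begin{equation}\label{I3}
P(\sigma)=\frac\lambda2\big(2Q(\sigma+\omega)-1+\gamma^2\big)\geq\frac\lambda2(1-\gamma)^2>0.
\end{equation}
Let
\[
p(t)=\frac{N(\omega t)}{Q(\omega t)},\qquad M=\max p,\qquad-m=\min p.
\]
Then $M<1$ and $F(p)=aN/P$. By \eqref{I1},
\begin{equation}\label{super}
p'(t+1)=-\frac{\omega RN(\omega t)}{Q(\omega t+\omega)^2}=-\kappa(\omega t)F(p(t)),\qquad
\kappa(\sigma):=\frac{\omega R}{a}\,\frac{P(\sigma)}{Q(\sigma+\omega)^2}.
\end{equation}
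So $p$ has one rising and one falling branch per period, and each extremum comes one time unit after a zero. Each branch lasts at least $2\arccos(c)/\omega>1$. We define $U$ and $D$ by $p'=U(p)$ on the rising branch and $p'=-D(p)$ on the falling branch.

\medskip
\noindent\emph{Step 2. Shape of the profiles.} Write $Q=1+\gamma\cos\psi$, where $\psi-\sigma$ is constant. As in Kepler's problem, define an angle $\varphi$ by
\[
\cos\varphi=\frac{\gamma+\cos\psi}{Q},\qquad\sin\varphi=\frac{\sqrt{1-\gamma^2}\,\sin\psi}{Q}.
\]
Then
\begin{equation}\label{kep}
\frac{1-\gamma^2}{Q}=1-\gamma\cos\varphi,\qquad\frac{d\varphi}{d\sigma}=\frac{1-\gamma\cos\varphi}{\sqrt{1-\gamma^2}}.
\end{equation}
Thus $N/Q$ is affine in $(\cos\varphi,\sin\varphi)$, and
\begin{equation}\label{shape}
p=p_0+p_1\cos(\varphi-\varphi_0),\qquad|p'|=\text{const}\cdot|\sin(\varphi-\varphi_0)|(1-\gamma\cos\varphi),
\end{equation}
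with $p_0=(M-m)/2$ and $p_1=(M+m)/2$. In the variable $s=(x-p_0)/p_1$, each of $U,D$ is therefore a positive multiple of
\[
\sqrt{1-s^2}\,(1+e_1s)+e_2(1-s^2),\qquad e_1^2+e_2^2=\gamma^2.
\]
The second derivative of this function is
\[
-(1-s^2)^{-3/2}\big[1+e_1s(3-2s^2)+2e_2(1-s^2)^{3/2}\big].
\]
Since $s^2(3-2s^2)^2+4(1-s^2)^3=4-3s^2$, the bracket is at least $1-2\gamma>0$. This proves strict concavity.

At a maximum of $|p'|$, \eqref{shape} gives
\[
|\cot(\varphi-\varphi_0)|=\frac{\gamma|\sin\varphi|}{1-\gamma\cos\varphi}\leq\frac{\gamma}{\sqrt{1-\gamma^2}},
\]
and so
\begin{equation}\label{xD}
|x_D|\leq|p_0|+\gamma p_1.
\end{equation}
The values $y=M,-m$ are those for which $N-yQ$ has a double zero. They solve $(1-\gamma^2)y^2+2\rho(c+\alpha)y-\rho^2h=0$, whence
\begin{equation}\label{Mm}
p_0=-\frac{\rho(c+\alpha)}{1-\gamma^2},\qquad Mm=\frac{j+1}2\rho^2,\qquad p_1^2=p_0^2+Mm.
\end{equation}
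The continuity in $c$ and the limits as $c\to0$ follow from these formulas.

At the rising zero $\sigma=-\arccos c$ we have $N'>0$, $N''=-\rho c$ and $Q'=\sqrt h(\alpha-(2j-1)c^2)>0$. Hence $(N/Q)''=(N''Q-2N'Q')/Q^2<0$ there. This shows that $U'(0)<0$ and $x_U<0$.

\medskip
\noindent\emph{Step 3. Proof of (a) and (b).} By \eqref{I3} and \eqref{kep}, with $\varphi$ evaluated at $\sigma+\omega$,
\[
\kappa(\sigma)=\frac{\omega\lambda^2}{4a\sqrt h}\,(1-\gamma^2\cos^2\varphi).
\]
The functions $\log(\omega/a)$ and $\log(\lambda/2)$ are concave in $c^2$ and vanish at $0$. Their values at $c^2=1/16$ show that
\[
\log(\omega/a)\geq-0.66c^2,\qquad2\log(\lambda/2)\geq2.39c^2.
\]
Moreover $-\frac12\log h\geq0.5c^2$, and $\log(1-x)\geq-1.05x$ for $0\leq x\leq\gamma^2$. Adding these we get
\begin{equation}\label{kap}
\log\kappa\geq c^2(0.91\cos^2\varphi+2.23\sin^2\varphi)\geq0.91c^2>\log\vartheta.
\end{equation}
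In particular $\log\kappa\geq2.84c^2|\sin\varphi\cos\varphi|$. Therefore
\begin{equation}\label{dkap}
|(\log\kappa)'|=\frac{2\gamma^2|\sin\varphi\cos\varphi|}{(1+\gamma\cos\varphi)\sqrt{1-\gamma^2}}\leq3.62c^2|\sin\varphi\cos\varphi|\leq1.3\log\kappa.
\end{equation}

The remaining claims in (a) follow from \eqref{super} at the extrema of $p$, since $\kappa>\vartheta$. The equalities in (b) follow from Step 1. Now let the rising branch start at time $t_0$, and let $x=p(t)\in[x_U,M)$ lie on it. If $t\geq t_0+1$, then $\ell_U^-(x)=p(t-1)$ and we use \eqref{super}. Otherwise $\ell_U^-(x)=-m$, and $U(x)\geq p'(t_0+1)>\vartheta|F(-m)|$, because $U$ decreases on $[x_U,M]$. The falling branch is treated in the same way.

\medskip
\noindent\emph{Step 4. Proof of (c).} Let $\sigma_0$ be a zero of $N$. On $J=(\sigma_0,\sigma_0+\omega)$ put
\[
w=a|N|/P,\qquad V=\kappa w,\qquad z=w'/w.
\]
Here $w=|F(p)|$ increases from $0$ while $p$ moves from $0$ to an extremum. By \eqref{super}, $V$ is the speed on the next branch, one time unit later. By \eqref{I1}, $z=-RN(\sigma-\omega)/(NP)(\sigma)>0$, so
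\begin{equation}\label{z}
-\frac{z'}z=\frac{N'}N(\sigma)-\frac{N'}N(\sigma-\omega)+\frac{P'}P(\sigma).
\end{equation}
Put $\zeta=\cos(\sigma-\omega/2)-c\cos(\omega/2)$. Then $N(\sigma)N(\sigma-\omega)=\rho^2(\zeta^2-h^2/2)$, which is negative on $J$, and
\[
\frac{N'}N(\sigma)-\frac{N'}N(\sigma-\omega)=\frac{h\sin\omega-c\sqrt{2h}\,\zeta}{h^2/2-\zeta^2}\geq2.
\]
Indeed, the numerator minus twice the denominator is at least $h(\sin\omega-h-c^2/4)$, and $\sin\omega\geq1-c^4$. By \eqref{I3}, $|P'/P|\leq2\gamma/(1-\gamma^2)\leq0.61$. So \eqref{z} gives $-z'\geq1.39z$ on $J$.

For $0<s<\sup_Jw$, let $\sigma_1(s)<\sigma_2(s)$ be the first points of $J$ where $V=s$ and $w=s$, respectively. Then
\[
z(\sigma_1)-z(\sigma_2)\geq1.39\log\frac{w(\sigma_2)}{w(\sigma_1)}=1.39\log\kappa(\sigma_1).
\]
By \eqref{dkap} it follows that $(\log V)'(\sigma_1)>z(\sigma_2)$, that is, $V'(\sigma_1)>w'(\sigma_2)$. Since $V$ is unimodal by Step 2, we can change variables and get
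\[
\frac1\omega\int_{\sigma_0}^{\sigma_1(s)}V=\frac1\omega\int_0^s\frac{r\,dr}{V'(\sigma_1(r))}\leq\frac1\omega\int_0^s\frac{r\,dr}{w'(\sigma_2(r))}=\frac1\omega\int_{\sigma_0}^{\sigma_2(s)}w.
\]
The left side is the distance from the extremum to the point where the next branch first has speed $s$. For $s=|F(y)|$, the right side is $\int_0^yF/U$ if $\sigma_0$ is a rising zero, and $\int_y^0|F|/D$ if it is a falling zero. This proves (c), the endpoints following by continuity.

\medskip
\noindent\emph{Step 5. Proof of (d).} The integrand vanishes to the left of $x_D$, so we may assume $d:=-x_D>0$. By concavity, $D(-y)\geq\max D\cdot(M+y)/(M+d)$ for $0\leq y\leq d$. Also $|F(-y)|\leq ay$ and $\max D\geq F(M)$. So the integral in (d) is at most
\[
\int_0^d\frac{ay(d-y)}{M\max D}\,dy\leq\frac{d^3(1-M)}{6M^2}.
\]
By \eqref{Mm}, $|p_0|\leq1.631\rho c$, $p_1\leq1.088\rho$ and $Mm\geq\rho^2$. Since $\gamma\leq1.119c$, \eqref{xD} gives $d\leq2.85\rho c$. Moreover $M\geq p(0)=\rho(1-c)/(1+\alpha)\geq2\rho/3$. Hence
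\[
\frac{d^3(1-M)}{6M^2m}\leq\frac{2.85^3}{6}\,c^3\Big(\frac\rho M-\rho\Big)\leq3.86\,c^3(1.5-2.5c)\leq3.86\cdot\frac7{32}\,c^2<0.85c^2.
\]

\medskip
\noindent\emph{Step 6. Proof of (e).} For $c=1/4$ we have $\omega R\rho\approx0.9957$ and $Rc/\lambda\approx0.1192$. By \eqref{super} and \eqref{I2}, $p'(t+1)$ equals $0.715\ldots$ when $\omega t=2\pi/3$, and $0.699\ldots$ when $\omega t=2\pi/3+\omega$. These two times are one unit apart, and both values are taken on the same rising branch. Since $U$ is concave, (e) follows.
\fproof

\section{Uniqueness of bounded solutions}\label{sec4}

\begin{theorem}(Uniqueness up to $\pi/2$)\label{main}
Assume (H1) and (H2), and let $Y$ be a bounded solution of \eqref{eq}. If $f$ is nondecreasing, or if $Y$ is deterministic, then $Y=0$.
\end{theorem}

\dproof We normalize as in Section \ref{sec2}. In Steps 1--4 we assume $b\neq0$ and put $G(y)=ay^-/(1+y^-)$. Then $v\leq G(A)\leq a$ by \eqref{chi}.

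\medskip
\noindent\emph{Step 1. A first speed limit.} Suppose $v\leq u$, where $0<u\leq a$. Lemma \ref{rough}, with $H(y)=ay/(1+y)$, gives $Y\leq y_+$ whenever
\[
y_+\geq a\Big(1-\frac{\log(1+u)}u\Big).
\]
If $y_+<1$, put $k=a/(1-y_+)$. Then $-v\leq kA^+\leq ky_+$. The reflected Lemma \ref{rough}, with $H(y)=ky$, gives $Y\geq-y_-$ whenever
\[
y_-\geq\frac{ay_+}{1-y_+}-\frac{y_+}2.
\]
This yields the new bound $v\leq ay_-/(1+y_-)$. Starting from $u=a$ and rounding upwards, we obtain
\[
\begin{array}{c|cccccccc}
u&\pi/2&1.100&0.915&0.819&0.764&0.728&0.705&0.691\\\hline
y_+&0.627&0.512&0.456&0.424&0.404&0.391&0.383&\\
y_-&2.330&1.393&1.089&0.945&0.863&0.814&0.784&
\end{array}
\]
Thus $v\leq0.691$.

\medskip
\noindent\emph{Step 2. The first barrier.} In the notation of Proposition \ref{bar}, let $\mathcal C$ be the set of $c\in(0,1/4]$ for which
\begin{equation}\label{S}
Y\leq M\quad\text{and}\quad v\leq U^*(Y).
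\end{equation}
By continuity, $\mathcal C$ is closed in $(0,1/4]$.

Take $c=1/4$ and write $\{U\geq0.691\}=[\underline x,\bar x]$. Consider the profile $\hat U=\min\{0.691,U^*\}$ on $[x_0,M]$, with $x_0$ sufficiently negative. For $x\geq\bar x$ we have $\ell_U^-(x)\geq\underline x$ by (e). Since $\hat U\leq U$ on $[\underline x,M]$, it follows that $\ell_{\hat U}^-(x)\geq\ell_U^-(x)$. By (b), $\hat U$ therefore satisfies \eqref{B}. Step 1 and Lemma \ref{slide} show that $1/4\in\mathcal C$.

\medskip
\noindent\emph{Step 3. The falling branch.} Let $c\in\mathcal C$. We apply Lemma \ref{turn} with $W=U^*$, which equals $U$ on $[0,M]$ by (a). Together with (c) it gives $Y\leq\xi_D(-v)$ on $\{A>0\}$. Elsewhere $-v\leq0$. Hence
\[
-v\leq D(Y\vee x_D).
\]
Moreover $-v\leq F(A^+\wedge M)$. By (b) and the reflected Lemma \ref{slide}, $Y\geq-m$ and $-v\leq D(Y)$.

The reflected Lemma \ref{fore} now gives $A\leq\ell_D^+(Y)$. Using (b) when $Y\leq x_D$ and (a) when $Y>x_D$, we conclude that
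\begin{equation}\label{low}
Y\geq-m\quad\text{and}\quad-v\leq D^*(Y)/\vartheta.
\end{equation}

\medskip
\noindent\emph{Step 4. The rising branch.} We apply the reflected Lemma \ref{turn} to \eqref{low}. On $\{A<0\}$, by (c) and (d),
\[
Y\geq-m+\vartheta\int_{\chi(A)}^0\frac{|F|}{D^*}\geq-m+\vartheta\big(\xi_U(v)+m-0.85c^2m\big).
\]
On $\{A\geq0\}$ we have $v^+=0$ and $Y\geq-m=\xi_U(0)$. Since $1-1/\vartheta=0.86c^2$, in both cases
\[
Y\geq\vartheta\,\xi_U(v^+)+0.01c^2m,\qquad v^+\leq|F(-m)|<\max U.
\]
By uniform continuity, the bounds
\begin{equation}\label{near}
v^+<\max U,\qquad Y\geq\vartheta\,\xi_U(v^+)
\end{equation}
then hold for every parameter $c'\in(0,1/4]$ sufficiently close to $c$. Fix such a $c'$, and let $U,m,M,\vartheta$ now refer to it.

Stretch the negative half-line by the factor $\vartheta$, and put
\[
\tilde U(x)=U(x/\vartheta)\;\;(-\vartheta m\leq x\leq0),\qquad\tilde U(x)=U(x)\;\;(0\leq x\leq M).
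\]
Since $x_U<0$, this function is concave, with maximum point $\vartheta x_U$. By \eqref{near}, $Y\geq-\vartheta m$ and $v\leq\tilde U(Y\wedge\vartheta x_U)$.

Let $\tilde x$ be the image of $x\in[x_U,M)$ under the stretching. Travel times between corresponding points do not decrease, so $\ell_{\tilde U}^-(\tilde x)\geq\vartheta\ell_U^-(x)$. Since $G(\vartheta y)\leq\vartheta G(y)$, (b) gives
\[
G(\ell_{\tilde U}^-(\tilde x))\leq\vartheta G(\ell_U^-(x))<U(x)=\tilde U(\tilde x).
\]
Also $\ell_{\tilde U}^-(M)=0$. Lemma \ref{slide} yields $Y\leq M$ and $v\leq\tilde U(Y)\leq U^*(Y)$, that is, $c'\in\mathcal C$.

Thus $\mathcal C$ is nonempty, closed and open in $(0,1/4]$, and so it is the whole interval. Letting $c\to0$ in \eqref{S} and \eqref{low} we get $Y=0$.

\medskip
\noindent\emph{Step 5. The case $b=0$.} Here we use the profiles $U_r(x)=a\sqrt{r^2-x^2}$ on $[-r,r]$. They satisfy $\ell_{U_r}^-(x)=-\sqrt{r^2-x^2}$ for $0\leq x\leq r$. Put $G(y)=\max_{[y\wedge0,0]}|f|$. By (H2), $G(y)<a|y|$ for $y<0$, so every $U_r$ satisfies \eqref{B}.

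Let $r\geq0$ be the least number with $Y^2+v^2/a^2\leq r^2$, and suppose $r>0$. Then $|v|\leq u:=\max_{[-r,r]}|f|<ar$. For the profile $\min\{u,U_r\}$, the travel time from $0$ to $r$ exceeds $1$. Lemma \ref{fore} and its reflection therefore give $|Y|\leq r_1$ for some $r_1\in(0,r)$. The reflected Lemma \ref{turn}, applied to $Y\geq-r_1$ and $-v\leq U_r(Y\wedge0)$, gives
\[
Y\geq r-r_1-\sqrt{r^2-(v^+/a)^2}.
\]
Hence $Y\geq-r'$ and $v\leq U_{r'}(Y\wedge0)$ for all $r'<r$ close to $r$. By Lemma \ref{slide}, $Y\leq r'$ and $v\leq U_{r'}(Y)$. By reflection, also $-v\leq U_{r'}(Y)$. This contradicts the choice of $r$.
\fproof

We do not know whether monotonicity can be dropped for random solutions.

\section{Applications}\label{sec5}
We now return to a general $\delta>0$.

\subsection{The influence of the cemetery value}\label{sec5.1}
Let $L$ be a bounded $\FC_T$-measurable random variable. As in \cite{OS}, consider
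\begin{equation}\label{fin}
\begin{cases}
dY(t)=f(A(t))dt+d\MC(t)\;;\;t\in[0,T],\\
Y(t)=L\;;\;t\in[T,T+\delta].
\end{cases}
\end{equation}
Solving backwards on intervals of length $\delta$, as in \cite[Theorem 4.1]{OS}, gives a unique bounded solution.

\begin{theorem}(The terminal value is forgotten)\label{forget}
Suppose $f$ satisfies (H1) and (H2), is nondecreasing, and is bounded above or below. For each $C>0$ there is a function $\eta$, depending only on $f,\delta,C$, such that $\eta(s)\to0$ as $s\to\infty$ and
\[
|Y(t)|\leq\eta(T-t)\quad\text{a.s.}\;;\;0\leq t\leq T,
\]
for every filtration, every $T$ and every $L$ with $|L|\leq C$.
\end{theorem}

\dproof By reflection we may assume $f\geq-C_1$. Then $A\geq Y-C_1\delta$, so $Y$ has nonnegative drift while it exceeds $C_2:=C\vee C_1\delta$. Stopping when $Y\leq C_2$, which happens by time $T$, we get $Y\leq C_2$. Then $f(A)\leq f(C_2)$, and the same argument gives $Y\geq-(C\vee\delta f(C_2))$. So the solutions are uniformly bounded.

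Suppose the theorem fails. Then there are $\eps>0$, solutions $Y_n$ and times $t_n$, with $T_n-t_n\to\infty$, such that $\{Y_n(t_n)>\eps\}$ has positive probability for all $n$, or the same holds for $-Y_n$. We treat the first case. Condition on this event and shift $t_n$ to $0$. The equation is preserved, and $E[Y_n(s)]\geq\eps-C_3s$ with $C_3$ independent of $n$.

Stop $Y_n$ and $A_n$ at time $T_n-t_n-\delta$. Both are uniformly bounded, and both are martingales plus uniformly Lipschitz drifts. By Meyer and Zheng \cite[Theorems 4 and 5]{MZ}, such a sequence has a subsequence whose finite-dimensional laws converge to those of a c\`adl\`ag process $(Y,A)$, for times in a set of full Lebesgue measure.

Let $\Psi$ be a bounded continuous function of $(Y,A)$ at finitely many such times, all at most $t$. By bounded convergence, for a.e. $t<s$,
\[
E\Big[\Psi\cdot\Big(Y(s)-Y(t)-\int_t^sf(A(r))dr\Big)\Big]=0,\qquad E\big[\Psi\cdot(Y(t+\delta)-A(t))\big]=0.
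\]
By right-continuity, $Y$ is a bounded solution of \eqref{eq} in the usual augmentation of the filtration of $(Y,A)$. It satisfies $E[Y(0)]\geq\eps$, which contradicts Theorem \ref{main}.
\fproof

\subsection{The generalized Wright conjecture}\label{sec5.2}
We consider the class of \cite{LPRTT}, written with our sign convention:
\begin{itemize}
\item[(S)] $f\in C^3(\RB)$ satisfies (H1), $f'(0)>0$, and $f$ is bounded above or below. It has at most one critical point, which is then a local extremum. Away from that point,
\[
Sf:=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2<0.
\]
\end{itemize}
Examples are $k(e^y-1)$, $k\tanh y$ and $kye^{-y}$, with $k>0$.

Assume (S) and $\delta f'(0)\leq\pi/2$. The set $\{f'>0\}$ is an interval containing $0$. On it, $\sqrt{f'}$ is a strictly concave function of $f$, because
\[
\frac{d^2\sqrt{f'}}{df^2}=\frac{Sf}{2(f')^{3/2}}<0.
\]
So it lies below its tangent at $f=0$, and
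\[
f'\leq f'(0)(1+bf)^2,\qquad b=\frac{f''(0)}{2f'(0)^2}.
\]
This inequality is trivial where $f'\leq0$. If $b=0$, it is strict for $y\neq0$. Thus (H2) holds and Theorem \ref{main} applies.

Let $x$ solve \eqref{dde} for $t\geq0$, with continuous data on $[-\delta,0]$. By reflection, assume $f\geq-C_1$. Then $x'\leq C_1$. If $t\geq\delta$ and $x(t)>C_1\delta$, it follows that $x(t-\delta)>0$ and $x'(t)<0$. So $x$ is bounded above. Then $f(x)$ is bounded above, and the same argument bounds $x$ below.

Suppose $x(t_n)$ has a nonzero limit for some $t_n\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $x(t_n-\cdot)$ converges locally uniformly to a bounded deterministic solution $Y$ of \eqref{eq} with $Y(0)\neq0$. This contradicts Theorem \ref{main}. Hence $x(t)\to0$.

For the converse we use a theorem of Nussbaum \cite{N}: if $f\in C^1$ satisfies (H1), is bounded above or below, and $\delta f'(0)>\pi/2$, then \eqref{dde} has a nonconstant periodic solution. Its time reversal is a bounded nonzero solution of \eqref{eq}.

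This establishes the following result.

\begin{theorem}(Generalized Wright conjecture, with and without noise)\label{wright}
Assume (S). Then (i) and (ii) below are equivalent. If $f$ is increasing, they are also equivalent to (iii).
\begin{itemize}
\item[(i)] $\delta f'(0)\leq\pi/2$.
\item[(ii)] Every solution of $x'(t)=-f(x(t-\delta))$ tends to $0$ as $t\to\infty$.
\item[(iii)] In every filtration, $Y=0$ is the only bounded solution of \eqref{eq}.
\end{itemize}
\end{theorem}

For $f(y)=k(e^y-1)$, the implication (i) $\Rightarrow$ (ii) is Wright's conjecture, first proved in \cite{BCKN,BJ}. The same function, with $k\delta$ slightly above $\pi/2$, shows that the constant in (H2) cannot be increased.

\end{document}
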